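# A Short Proof of Ranking Consistency and Sure Screening for Varying Coefficient Models With Ultrahigh Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the theory of conditional correlation screening, which Liu, Li and Wu introduced for ultrahigh dimensional varying coefficient models. We derive both their ranking consistency theorem and their sure screening theorem from one concentration inequality. Its proof is self-contained and uses a single elementary lemma. We split each kernel sum into the observations that precede the point of evaluation and those that follow it, and treat each part by a martingale. The data are not truncated, no pointwise tail bound is needed, and the density of the index variable need not be bounded away from zero. The hypotheses are weaker than the original ones, and the exponent in the sure screening bound improves from $n^{\gamma-\kappa}$ to $n^{1-2\kappa}$.

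**Key Words:** Conditional correlation, martingale, ranking consistency, sure screening property, varying coefficient models.

## 1. Introduction

A varying coefficient model lets the effect of each predictor change with an index variable, such as age in a genetic study. When the predictors far outnumber the observations, most of them must be discarded before the model can be fitted. Liu, Li and Wu (2013, 2014) proposed ranking the predictors by a kernel estimate of their mean squared conditional correlation with the response, a procedure they called CC-SIS. Their main results are that CC-SIS has the ranking consistency property of Zhu, Li, Li and Zhu (2011) and the sure screening property of Fan and Lv (2008). We write LLW for the 2013 report, and all comments on the original statements and proofs refer to that version.

Several related procedures have been analyzed. Fan, Ma and Dai (2014) and Song, Yi and Zou (2014) screened varying coefficient models by marginal spline regressions. Wen, Pan, Huang and Wang (2018) used conditional distance correlation. Zhou, Liu, Hao and Zhu (2018) used conditional correlations with indicator functions of the response. With $n$ observations, $p$ predictors and a bandwidth $h$ of order $n^{-\theta}$, they obtained ranking consistency when $n^3p\exp(-cn^{1/2-2\theta})\to0$. Li, Jia and Song (2026) bounded the probability of an error $t$ in a kernel-profiled covariance by $Cn\exp(-cnht^2)$, for an index density bounded away from zero. These results concern other statistics, and we know of no proof for CC-SIS besides that of its authors.

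The argument of LLW is pointwise. It truncates the data, bounds the tails of six kernel sums at a fixed point, carries these bounds through products, differences, quotients and square roots, and takes a union bound over the sample points. This uses five lemmas and is done once for each theorem. Moreover, the ranking theorem allows $\log p$ to be proportional to $n$, whereas a pointwise error can have probability $\exp\{-(1+o(1))nh\}$. Hence a union bound over pointwise errors cannot give that theorem in full (see Example 1).

We work with the averaged error instead. Devroye (1983) showed that the integrated absolute error of a kernel density estimate has tails of order $e^{-cn}$. Devroye and Krzyżak (1989) proved the analogue for kernel regression, and Devroye (1991) presented the martingale approach to such bounds. These works are the closest to ours in method. They rest on the fact that a kernel has height of order $1/h$ but integral one. The CC-SIS statistic, however, is an average over the same sample points that form the kernel sums, rather than an integral. We recover an integral by cutting the double sum along its diagonal, a device familiar from the martingale treatment of $U$-statistics (e.g., Hall, 1984). In each half, an observation influences only its own term and terms at points not yet revealed, and the martingale integrates those points out. The one lemma we need is a form of the argument of Yurinskii (1976); see McDiarmid (1989) and Maurer and Pontil (2021) for related inequalities.

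Section 2 describes the procedure and states the results. Section 3 gives two examples and an extension, and Section 4 is a summary. Complete proofs are in the appendices.

## 2. The Screening Procedure and Its Properties

Let $\{(u_i,\mathbf x_i,y_i),\ i=1,\ldots,n\}$ be independent copies of $(u,\mathbf x,y)$, where $\mathbf x=(x_1,\ldots,x_p)^{\mathrm T}$ and

$$y=\beta_0(u)+\mathbf x^{\mathrm T}\boldsymbol\beta(u)+\varepsilon,\qquad E(\varepsilon|\mathbf x,u)=0. \tag{2.1}$$

The index $u$ takes values in a fixed bounded interval $\mathbb U$. Let $\mathcal M_*$ be the set of $j\in\{1,\ldots,p\}$ for which $\beta_j$ is not identically zero, and let $s_n$ be its cardinality.

Write $\rho(x_j,y|v)$ for the correlation of $x_j$ and $y$ given $u=v$. It is a function of the conditional means of $x_j$, $y$, $x_j^2$, $y^2$ and $x_jy$. Its estimate $\widehat\rho(x_j,y|v)$ replaces each of these means by the sample average with weights proportional to $K_h(u_k-v)$, where $K_h(w)=K(w/h)/h$. We set $\widehat\rho=0$ if a denominator vanishes; any other value in $[-1,1]$ would do. The marginal utility and its estimate are

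$$\rho^*_{j0}=E\{\rho^2(x_j,y|u)\},\qquad \widehat\rho^*_j=\frac1n\sum_{i=1}^n\widehat\rho^{\,2}(x_j,y|u_i). \tag{2.2}$$

We use the following conditions. As in the proofs of LLW, all bounds are uniform over $\mathbb U$ and do not depend on $j$ or $n$.

(C1) The density $f$ of $u$ is bounded and Lipschitz on $\mathbb U$.

(C2) The kernel $K$ is a bounded probability density with $\int|w|K(w)\,dw<\infty$.

(C3) For some $s>0$, both $E\{\exp(2sx_j^2)|u\}$ and $E\{\exp(2sy^2)|u\}$ are bounded.

(C4) The five conditional means are bounded and Lipschitz on $\mathbb U$. The variances $\mathrm{var}(x_j|u)$ and $\mathrm{var}(y|u)$ are bounded away from zero.

Each condition follows from the one with the same label in LLW, who require two bounded derivatives in (C1) and (C4) and a second moment in (C2). That $K$ is a probability density is implicit there: they use $\int K=1$ to compute the bias, and nonnegative weights to ensure $|\widehat\rho|\le1$.

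**Theorem 1.** *(Ranking Consistency Property) Assume (C1)–(C4), $h\to0$, $nh\to\infty$ and*

$$\liminf_{n\to\infty}\Big\{\min_{j\in\mathcal M_*}\rho^*_{j0}-\max_{j\in\mathcal M_*^c}\rho^*_{j0}\Big\}>0. \tag{2.3}$$

*There are $a>0$ and $\delta>0$ such that, if $p=o\{\exp(an)\}$, then for all large $n$,*

$$P\Big(\min_{j\in\mathcal M_*}\widehat\rho^*_j-\max_{j\in\mathcal M_*^c}\widehat\rho^*_j<\delta\Big)\le6e^{-an}.$$

*In particular, $\liminf_{n\to\infty}\{\min_{j\in\mathcal M_*}\widehat\rho^*_j-\max_{j\in\mathcal M_*^c}\widehat\rho^*_j\}>0$ with probability one.*

This contains Theorem 1 of LLW, which assumes $nh^3\to\infty$ and concludes in probability.

For sure screening, LLW define the selected set by a threshold in their equation (B.9), and we use the same set. We also name the sum of the bias and noise levels:

$$\widehat{\mathcal M}=\{j:\widehat\rho^*_j\ge c_3n^{-\kappa}\},\qquad r_n=h+(nh)^{-1/2}.$$

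**Theorem 2.** *(Sure Screening Property) Assume (C1)–(C4). Let $c_3>0$ and $\kappa\ge0$, and suppose that $r_n=o(n^{-\kappa})$. There is $\xi>0$ such that, for all large $n$,*

$$P\Big(\max_{1\le j\le p}|\widehat\rho^*_j-\rho^*_{j0}|>c_3n^{-\kappa}\Big)\le6p\exp(-n^{1-2\kappa}/\xi). \tag{2.4}$$

*If in addition*

$$\min_{j\in\mathcal M_*}\rho^*_{j0}\ge2c_3n^{-\kappa}, \tag{2.5}$$

*then for all large $n$,*

$$P(\mathcal M_*\subset\widehat{\mathcal M})\ge1-6s_n\exp(-n^{1-2\kappa}/\xi). \tag{2.6}$$

Theorem 2 of LLW concerns $h$ of order $n^{-\gamma}$ with $0\le\kappa<\gamma<1/3$. In that case $r_n=O(n^{-\gamma})=o(n^{-\kappa})$, so our theorem applies. Their bounds carry an extra factor $n$ and have the exponent $\gamma-\kappa$, printed as $1/5-\kappa$ in their first display. Both exponents are smaller than $1-2\kappa$, so (2.4) and (2.6) imply their bounds in either form.

**Remark.** LLW write $h=O(n^{-\gamma})$ and use it as an exact order after their (B.12). Some lower bound on $h$ is necessary. If $K$ has compact support and $n^2h\to0$, then with probability tending to one the window around each $u_i$ contains no other observation.

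Both theorems follow in a few lines from the next inequality.

**Theorem 3.** *(Concentration Inequality) Under (C1)–(C4), there are constants $c_0,C_0>0$, not depending on $n$, $h$ or $j$, such that*

$$P\big(|\widehat\rho^*_j-\rho^*_{j0}|>t\big)\le6\exp(-c_0nt^2)\qquad\text{for all }t\ge C_0r_n.$$

The bandwidth determines how small $t$ may be, but it does not enter the exponent.

## 3. Examples and Extensions

Nothing in this section is needed for the proofs.

### 3.1. Two examples

In both examples, $u$ is uniform on $[0,1]$, $K$ is the uniform density on $[-1/2,1/2]$, $h\to0$ and $nh\to\infty$.

**Example 1.** This example shows why we average before bounding tails. Let $u$, $x_j$ and $y$ be independent, with $x_j$ and $y$ standard normal. Exactly two of the $u_i$ lie within $h/2$ of the point $1/2$ with probability

$$\binom n2h^2(1-h)^{n-2}=\exp\{-(1+o(1))nh\}.$$

On this event $\widehat\rho^{\,2}(x_j,y|1/2)=1$ almost surely, although $\rho(x_j,y|1/2)=0$. Thus the pointwise bound of order $e^{-cn}$ in inequality (B.1) of LLW cannot hold with constants free of $n$. Their derivation applies a quotient rule, valid for denominators bounded away from zero, to a denominator of order $h^2$. Theorem 1 shows that their conclusion about ranking is nevertheless correct.

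**Example 2.** The constant $a$ in Theorem 1 cannot be arbitrary. Let the $x_j$ be symmetric random signs and let $\varepsilon$ be standard normal, with $u,x_1,\ldots,x_p,\varepsilon$ independent. Put $y=x_1+\varepsilon$. Then $\rho^*_{10}=1/2$ and all other utilities vanish. If $p=3^n$, the probability that no inactive predictor agrees with $x_1$ on the whole sample is $(1-2^{-n})^{p-1}\to0$. Agreement produces a tie, so ranking consistency fails.

### 3.2. Retaining a fixed number of predictors

In practice one keeps the $d$ predictors with the largest estimates. Assume the hypotheses of Theorem 2, including (2.5), and let $d\ge\#\{j:\rho^*_{j0}\ge c_3n^{-\kappa}\}$. Suppose that all estimation errors are at most $c_3n^{-\kappa}/2$. Then any predictor whose estimate is at least that of an active predictor has $\rho^*_{j0}\ge c_3n^{-\kappa}$, so the top $d$ contain $\mathcal M_*$. By Theorem 3, for large $n$ this happens with probability at least $1-6p\exp(-c_0c_3^2n^{1-2\kappa}/4)$.

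## 4. Summary

We obtained the ranking consistency and the sure screening property of CC-SIS from one inequality. A single Lipschitz estimate replaces the separate rules for products, quotients and roots. A bias and variance calculation controls the mean of the averaged error, and one martingale lemma, applied in both orders of the sample, controls its fluctuation.

## Appendices

### Appendix A: A Technical Lemma

The following lemma is Yurinskii's martingale argument in the form we need.

**Lemma 1.** Let $Z_1,\ldots,Z_n$ be independent, let $E_k$ denote expectation given $Z_1,\ldots,Z_k$, and let $T$ be a bounded function of $Z_1,\ldots,Z_n$. Suppose that for each $k$ there are a bounded function $T^{(k)}$ of $(Z_i)_{i\ne k}$ and a function $B_k$ of $Z_k$ such that

$$E_k|T-T^{(k)}|\le B_k,\qquad Ee^{sB_k}\le A,$$

where $s,A>0$. Then there is $c>0$, depending only on $s$ and $A$, such that

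$$P(|T-ET|>n\tau)\le2e^{-cn\tau^2}\qquad\text{for }0<\tau\le1.$$

*Proof.* Put $X_k=E_k(T-T^{(k)})$, so that $|X_k|\le B_k$. Independence gives $E_kT^{(k)}=E_{k-1}T^{(k)}$, and hence

$$T-ET=\sum_{k=1}^n(E_kT-E_{k-1}T)=\sum_{k=1}^n(X_k-E_{k-1}X_k).$$

Let $D=\max(4A/s^2,1/s)$ and $|\lambda|\le s/2$. The inequalities $e^x\le1+x+x^2e^{|x|}/2$ and $B_k^2\le8s^{-2}e^{sB_k/2}$ yield

$$E_{k-1}e^{\lambda X_k}\le1+\lambda E_{k-1}X_k+D\lambda^2\le\exp(\lambda E_{k-1}X_k+D\lambda^2).$$

Successive conditioning gives $Ee^{\lambda(T-ET)}\le e^{nD\lambda^2}$. Markov's inequality with $\lambda=\pm\tau/(2D)$ proves the claim with $c=1/(4D)$. □

### Appendix B: Proofs of the Theorems

Below, $\|\cdot\|$ is the Euclidean norm. The letter $C$ stands for constants that depend only on $\mathbb U$ and the bounds in (C1)–(C4).

**Proof of Theorem 3.** Both $\widehat\rho^*_j$ and $\rho^*_{j0}$ lie in $[0,1]$, and we will take $C_0\ge1$. We may therefore assume $r_n\le t\le1$, so that $h\le1\le nh$. Fix $j$ and define

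$$W_k=(1,\ x_{kj},\ y_k,\ x_{kj}^2,\ y_k^2,\ x_{kj}y_k)^{\mathrm T},\qquad m(v)=E(W_k|u_k=v).$$

Since $\|W_k\|\le1+x_{kj}^2+y_k^2$, (C3) and the Cauchy–Schwarz inequality give

$$E(e^{s\|W_k\|}|u_k)\le C,\qquad\text{and hence}\qquad E(\|W_k\|^2|u_k)\le C. \tag{B.1}$$

Let $g=fm$ on $\mathbb U$ and $g=0$ elsewhere. Since $f(u_i)>0$ almost surely, we may put

$$\eta_k(v)=K_h(u_k-v)W_k-g(v),\qquad \Delta_{ik}=\frac{\eta_k(u_i)}{nf(u_i)}.$$

Small values of $f$ will do no harm, because every measurable $\phi\ge0$ satisfies

$$E\{\phi(u_i)/f(u_i)\}\le\int_{\mathbb U}\phi(v)\,dv. \tag{B.2}$$

By independence, (B.2) also holds conditionally on any set of observations other than the $i$th, and $\phi$ may then depend on those observations.

*Step 1. Reduce the error to two triangular sums.* For $z=(z_0,\ldots,z_5)^{\mathrm T}$, let

$$R(z)=\frac{(z_0z_5-z_1z_2)^2}{(z_0z_3-z_1^2)(z_0z_4-z_2^2)},\qquad \psi(z)=\min(1,\|z\|).$$

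Then $\rho^2(x_j,y|v)=R(m(v))$. By (C4), the vectors $m(v)$ are bounded. At these vectors the two factors in the denominator are the conditional variances, which are bounded away from zero. Hence there is a constant $b\in(0,1/2)$ such that, within distance $b$ of any $m(v)$, both factors remain bounded away from zero and $\|\nabla R\|\le C$.

Now take

$$z=\frac1{nf(u_i)}\sum_{k=1}^nK_h(u_k-u_i)W_k=m(u_i)+\sum_{k=1}^n\Delta_{ik}.$$

If $\|z-m(u_i)\|\le b$, then $z/z_0$ is the kernel estimate of $m(u_i)$. Thus $\widehat\rho^{\,2}(x_j,y|u_i)=R(z/z_0)=R(z)$, which is the representation by six kernel sums used in LLW, and the mean value theorem applies. If $\|z-m(u_i)\|>b$, we use only that $\widehat\rho^{\,2}$ and $\rho^2$ lie in $[0,1]$. In both cases,

$$|\widehat\rho^{\,2}(x_j,y|u_i)-\rho^2(x_j,y|u_i)|\le C\psi\Big(\sum_{k=1}^n\Delta_{ik}\Big).$$

Since $\psi(z+z')\le\psi(z)+\psi(z')$, summing over $i$ gives

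$$n|\widehat\rho^*_j-\rho^*_{j0}|\le|T_0-ET_0|+C(T_1+T_2), \tag{B.3}$$

where

$$T_0=\sum_{i=1}^n\rho^2(x_j,y|u_i),\qquad T_1=\sum_{i=1}^n\psi\Big(\sum_{k\le i}\Delta_{ik}\Big),\qquad T_2=\sum_{i=1}^n\psi\Big(\sum_{k>i}\Delta_{ik}\Big).$$

*Step 2. Bound the means of $T_1$ and $T_2$.* For every real $w$,

$$\int_{\mathbb U}\|g(v+w)-g(v)\|\,dv\le C|w|.$$

Indeed, $g$ is bounded and Lipschitz on $\mathbb U$, and the points $v\in\mathbb U$ with $v+w\notin\mathbb U$ form a set of length at most $|w|$. Since $E\eta_1(v)=\int K(w)\{g(v+hw)-g(v)\}\,dw$, (C2) gives

$$\int_{\mathbb U}\|E\eta_1(v)\|\,dv\le Ch.$$

By (B.1) and the boundedness of $f$ and $K$,

$$E\|\eta_1(v)-E\eta_1(v)\|^2\le E\{K_h^2(u_1-v)\|W_1\|^2\}\le C/h.$$

For fixed $v$, the $\eta_k(v)$ are independent and identically distributed. So for any index set $I$ not containing $i$, (B.2) and the Cauchy–Schwarz inequality yield

$$E\Big\|\sum_{k\in I}\Delta_{ik}\Big\|\le\frac1n\int_{\mathbb U}E\Big\|\sum_{k\in I}\eta_k(v)\Big\|\,dv\le\int_{\mathbb U}\Big\{\|E\eta_1(v)\|+\frac{C}{\sqrt{nh}}\Big\}\,dv\le Cr_n.$$

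For the diagonal term, (B.1) gives $E\{\|\eta_i(u_i)\|\,|u_i\}\le C/h$. Hence $E\|\Delta_{ii}\|\le C/(nh)\le Cr_n$ by (B.2). As $\psi(z)\le\|z\|$, we conclude that

$$ET_1+ET_2\le Cnr_n. \tag{B.4}$$

*Step 3. Bound the fluctuations.* Let $Z_k$ be the $k$th observation, and delete from $T_1$ everything that involves it:

$$T_1^{(k)}=\sum_{i\ne k}\psi\Big(\sum_{l\le i,\ l\ne k}\Delta_{il}\Big).$$

The terms with $i<k$ are unchanged. Since $0\le\psi\le1$ and $\psi$ is 1-Lipschitz,

$$|T_1-T_1^{(k)}|\le1+\sum_{i>k}\|\Delta_{ik}\|.$$

Each $u_i$ with $i>k$ is independent of $Z_1,\ldots,Z_k$. Thus (B.2) and $\int K_h=1$ give

$$E_k|T_1-T_1^{(k)}|\le1+\int_{\mathbb U}\|\eta_k(v)\|\,dv\le C+\|W_k\|.$$

This bound is free of $h$, and by (B.1), Lemma 1 applies to $T_1$ with $B_k=C+\|W_k\|$.

Deleting $Z_k$ from $T_2$ changes it by at most $1+\sum_{i<k}\|\Delta_{ik}\|$. So the lemma applies to $T_2$, with the same $B_k$, when the sample is listed in the order $Z_n,\ldots,Z_1$. It applies to $T_0$ with $B_k=1$, by deleting the $k$th summand.

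Consequently, for $0<\tau\le1$, outside an event of probability at most $6e^{-cn\tau^2}$, each of $T_0,T_1,T_2$ is within $n\tau$ of its mean. Then (B.3) and (B.4) give

$$|\widehat\rho^*_j-\rho^*_{j0}|\le C_1(r_n+\tau)$$

for a constant $C_1\ge1$. Take $C_0=2C_1$ and $\tau=t/C_0$. For $t\ge C_0r_n$ the right side is at most $t$, which proves the theorem with $c_0=c/C_0^2$. □

**Proof of Theorem 1.** Choose $\delta>0$ such that the difference in (2.3) is at least $3\delta$ for large $n$, and put $a=c_0\delta^2/2$. The estimated difference can fall below $\delta$ only if $|\widehat\rho^*_j-\rho^*_{j0}|>\delta$ for some $j$. Since $r_n\to0$, Theorem 3 bounds the probability of this event by $6pe^{-2an}\le6e^{-an}$ for large $n$. The last assertion follows from the Borel–Cantelli lemma. □

**Proof of Theorem 2.** For large $n$ we have $c_3n^{-\kappa}\ge C_0r_n$. With $\xi=1/(c_0c_3^2)$, Theorem 3 gives

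$$P\big(|\widehat\rho^*_j-\rho^*_{j0}|>c_3n^{-\kappa}\big)\le6\exp(-n^{1-2\kappa}/\xi)$$

for every $j$. Summing over $1\le j\le p$ proves (2.4). Under (2.5), an index $j\in\mathcal M_*$ can be missing from $\widehat{\mathcal M}$ only if the event in this display occurs. Summing over $j\in\mathcal M_*$ proves (2.6). □

## References

Devroye, L. (1983), "The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates," *The Annals of Statistics*, **11**, 896–904.

Devroye, L. (1991), "Exponential inequalities in nonparametric estimation," in *Nonparametric Functional Estimation and Related Topics*, ed. G. Roussas, Kluwer, 31–44.

Devroye, L. and Krzyżak, A. (1989), "An equivalence theorem for $L_1$ convergence of the kernel regression estimate," *Journal of Statistical Planning and Inference*, **23**, 71–82.

Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space (with discussion)," *Journal of the Royal Statistical Society, Series B*, **70**, 849–911.

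Fan, J., Ma, Y. and Dai, W. (2014), "Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models," *Journal of the American Statistical Association*, **109**, 1270–1284.

Hall, P. (1984), "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *Journal of Multivariate Analysis*, **14**, 1–16.

Li, J., Jia, W. and Song, W. (2026), "Corrected profiled forward feature screening for ultrahigh dimensional partially linear models with measurement error," arXiv:2612.46830.

Liu, J., Li, R. and Wu, R. (2013), "Feature selection for varying coefficient models with ultrahigh dimensional covariates," Technical Report 13-01, Department of Statistics, The Pennsylvania State University.

Liu, J., Li, R. and Wu, R. (2014), "Feature selection for varying coefficient models with ultrahigh-dimensional covariates," *Journal of the American Statistical Association*, **109**, 266–274.

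Maurer, A. and Pontil, M. (2021), "Concentration inequalities under sub-Gaussian and sub-exponential conditions," *Advances in Neural Information Processing Systems*, **34**.

McDiarmid, C. (1989), "On the method of bounded differences," in *Surveys in Combinatorics, 1989*, Cambridge University Press, 148–188.

Song, R., Yi, F. and Zou, H. (2014), "On varying-coefficient independence screening for high-dimensional varying-coefficient models," *Statistica Sinica*, **24**, 1735–1752.

Wen, C., Pan, W., Huang, M. and Wang, X. (2018), "Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data," *Statistica Sinica*, **28**, 293–317.

Yurinskii, V. V. (1976), "Exponential inequalities for sums of random vectors," *Journal of Multivariate Analysis*, **6**, 473–499.

Zhou, Y., Liu, J., Hao, Z. and Zhu, L. (2018), "Model-free conditional feature screening with exposure variables," arXiv:1804.03637.

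Zhu, L.P., Li, L., Li, R. and Zhu, L.X. (2011), "Model-free feature screening for ultrahigh dimensional data," *Journal of the American Statistical Association*, **106**, 1464–1475.
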